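# Which of the Next 700 Memory Models Exist? A Commutativity Criterion for Exact Framing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional symbolic execution (CSE) serves both verification and true bug-finding when its memory model satisfies two frame properties, one from separation logic and one from incorrectness separation logic. Lööw et al. have given a CSE theory that is parametric on such *exact* memory models. The models must be designed by hand, and there has been no criterion for when a suitable one exists.

We give such a criterion for sequential semantics and for specifications made of small axioms and entailments between separating conjunctions of resources, where postconditions may retain ghost state. A specification that is sound for a whole-program semantics and covers its executions holds in some exact model of that semantics if and only if the actions it separates commute. The model we construct is in general infinite, and we do not show it to be computable. We deduce that each semantics has one exact model validating all of its realisable countable specifications. For finite semantics with fixed footprints and no missing-resource errors, commutation yields a computable finite model. Finally, no exact model of the standard heap axioms reuses an address, whatever its ghost state, but reuse becomes possible when allocation and deallocation take mutually exclusive fractional permissions.

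## 1 Introduction

Compositional symbolic execution (CSE) analyses a function on the part of memory it needs and reuses the result in larger memories. For verification, this step rests on the over-approximate (OX) frame property of separation logic [3]. For true bug-finding, it rests on the under-approximate (UX) frame property of incorrectness separation logic [4]. We call a memory model *exact* if it has both properties. Over such a model, one function specification can serve both purposes [5]. Lööw et al. [1] prove a CSE engine sound for every memory model that meets their requirements. At the concrete level, they require a partial commutative monoid (PCM) of memories whose actions satisfy the frame properties.

A language standard supplies no such PCM. It describes whole memories, and the tool builder must invent the pieces and their ghost state. Lööw et al. identify this data type as the main difficulty in using their theory. Their models need markers for freed cells, block bounds, object domains and fragments of capability tags, and their CHERI model took three attempts. When an attempt fails, the designer cannot tell whether better ghost state is needed or whether none can work.

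**Literature gap.** Previous work starts from a PCM. It checks the frame properties for particular PCMs [1, 4, 7, 8], shows that combinators preserve them [2], or builds the best local action for a specification over a given PCM [6, 7]. To our knowledge, the prior question has not been answered: *given a whole-program semantics and the small axioms we want, does any exact memory model provide both?*

**Contribution.** We show that a sound specification can fail for only one reason: it may separate two actions that do not commute. This condition mentions no PCM and no ghost state. Our results are as follows.

- A specification that covers the executions of a semantics has an exact model if and only if it is sound and the actions it separates commute (Thm. 5.1). Any specification can be made covering without changing whether it has a model (Lem. 4.6).
- We characterise the OX models, among those with one successor per call and response, that ghost state can make exact (Cor. 6.1).
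- Any set of specifications that have exact models for the same semantics has a common exact model (Thm. 6.2).
- A sound, covering specification that fails to commute still has an exact model for a greatest set of executions (Thm. 6.3).
- Existence is decidable for finite inputs (Cor. 6.4). With fixed footprints and no misses, a finite model can be computed (Thm. 6.5).

Tab. 1 lists the instances treated in §7.

| Semantics | Desired axioms | Exact model |
|---|---|---|
| Heap with address reuse | Standard heap axioms | None |
| Heap without reuse | Standard heap axioms | Exists, and is the best exact approximation of the first row |
| Heap with address reuse | Shared right to allocate or shared right to free | Exists |
| Objects with ordered keys | Separate resources for creating distinct fields | None |
| CHERI-style tagged granule | One resource per byte | Finite and computable |

*Table 1. Summary of instances.*

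**Scope limitations and caveats.** Like [1], we consider sequential memory models. Our axioms have no disjunction or existential quantification, although postconditions may depend on returned values. A postcondition $\mathsf{emp}$ may leave ghost state behind, as the freed-cell marker does. Our results concern concrete memory models and resource models, and do not provide efficient symbolic representations. The proofs are not mechanised.

## 2 Overview

### 2.1 Background: Exactness Forces Commutation

Consider two programs:

$$x := \mathtt{new}();\ \mathtt{free}(x);\ y := \mathtt{new}() \qquad\text{and}\qquad x := \mathtt{new}();\ y := \mathtt{new}();\ \mathtt{free}(x).$$

Suppose that $\mathtt{new}$ needs no resource. In an exact model, the second allocation then composes the current memory with a memory produced from the empty one. By the two frame properties, it makes no difference whether this happens before or after $\mathtt{free}(x)$. Hence $x=y$ is possible in both programs or in neither. With an allocator that reuses addresses, it is possible in the first only.

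> **Takeaway.** Actions with separate footprints commute in every exact model. Ghost state cannot remove this constraint.

### 2.2 The Step from Commutation to a Memory Model

The converse is harder. One might let each piece of memory record its own history, but this meets three obstacles. Composition is commutative, so it forgets how the histories were interleaved. A memory can be split in many ways, and an action must have the same effect under all of them. The frame properties must also hold for compositions that no execution produces.

We therefore begin with a model in which almost nothing splits, and add splits one at a time. To split a memory $n$, we adjoin two formal halves $x$ and $y$ with $x\cdot y=n$. A piece with unmatched halves records its actions. Once the halves are matched, the record can be replayed in the old model. We identify pieces that replay alike in every context. Commutation makes the quotient a commutative monoid, and replay shows that the old model is unchanged.

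> **Takeaway.** If separated actions commute, every requested split can be added without changing any existing behaviour.

### 2.3 Structure of Rest of Paper

We define models in §3 and specifications in §4. We prove the main theorem in §5, derive consequences in §6, and treat instances in §7.

## 3 Memory Models and Whole-program Semantics

A *call* $c$ is a memory action together with its arguments. A *response* $r$ is an outcome, *ok* or *err*, together with return values. An *event* is a pair $e=(c,r)$. We write $s,t$ for finite words of events and $\varepsilon$ for the empty word.

**Memory models.** A *memory model* is a PCM $(M,\cdot,1)$ with transitions $\mu.c\rightsquigarrow r:\mu'$ and missing-resource errors $\mu.c\rightsquigarrow\mathit{miss}$. This is the definition of [1], restricted to well-formed memories and omitting the data returned with a miss. A memory is *safe* for $c$, and for the events $(c,r)$, if it cannot miss on $c$. The frame properties of [1] are:

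- **(OX)** If $\mu$ is safe for $c$ and $\mu\cdot f$ is defined, then $\mu\cdot f$ is safe for $c$. Moreover, whenever $(\mu\cdot f).c\rightsquigarrow r:\nu$, we have $\nu=\mu'\cdot f$ for some $\mu.c\rightsquigarrow r:\mu'$.
- **(UX)** If $\mu.c\rightsquigarrow r:\mu'$ and $\mu'\cdot f$ is defined, then $\mu\cdot f$ is defined and $(\mu\cdot f).c\rightsquigarrow r:\mu'\cdot f$.

The model is *exact* if both hold.

**Whole-program semantics.** An *automaton* is a set with an element $0$ and partial maps $z\mapsto z/e$. We require that $0/e=0$, and that definedness of $z/(c,r)$ does not depend on $r$. An undefined value represents a miss, and $0$ represents an impossible response. We extend the maps to words from left to right. Two states, possibly of different automata, are *equivalent* if the same words are defined on them and the same words send them to $0$.

A *semantics* $W$ is an automaton with an initial state $w_0\ne0$, in which all nonzero states are reachable and distinct states are inequivalent. A word $t$ is *live* if $w_0/t$ is defined and nonzero, and *dead* if $w_0/t=0$.

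The subsets of a memory model form an automaton with $0=\emptyset$. Here $X/e$ is defined if all members of $X$ are safe for $e$, and is then the set of their $e$-successors. The model *implements* $W$ from an initial memory $\mu_0$ if $\{\mu_0\}$ is equivalent to $w_0$. This construction does not use composition. So any nondeterministic whole-program transition system determines a semantics, by taking reachable subsets and merging equivalent ones. In examples we leave the merging implicit.

**Running example.** The states of $W_{\rm reuse}$ are $0$ and the finite heaps $h:\mathbb N\rightharpoonup\mathit{Val}$, starting from the empty heap. The call $\mathtt{new}$ returns any $l\notin\mathrm{dom}(h)$ and stores $\mathsf{null}$ there. The calls $\mathtt{lookup}(l)$, $\mathtt{mutate}(l,d)$ and $\mathtt{free}(l)$ miss if $l\notin\mathrm{dom}(h)$. Otherwise they read, overwrite and remove the cell, respectively.

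**Exact algebras.** The two frame properties combine into one equation. An *exact algebra* is an automaton that is also a total commutative monoid with absorbing element $0$, such that

$$\text{if } m/e \text{ is defined, then } (mn)/e \text{ is defined and equals } (m/e)\,n. \tag{F}$$

**Lemma 3.1.**

(a) The subsets of an exact model form an exact algebra under pointwise composition.

(b) If $N$ is an exact algebra with $1\neq0$, then $N\setminus\{0\}$ is an exact model in which each $\{n\}$ is equivalent to $n$.

*Proof.* (a) Let $X/e$ be defined. By (OX), $(X\cdot Y)/e$ is defined and contained in $(X/e)\cdot Y$. The reverse inclusion is (UX).

(b) Let composition be defined when the product is nonzero. This gives a PCM. Let $n.c\rightsquigarrow r:n/(c,r)$ when this value is defined and nonzero, and let $n$ miss on $c$ when it is undefined. If $m$ is safe for $e$, then so is $mf$ by (F), and $(mf)/e=(m/e)f\ne0$ implies $m/e\neq0$. This is (OX). If $(m/e)f\ne0$, then $(mf)/e\neq0$, so $mf\ne0$. This gives (UX). The equivalence is immediate. ∎

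**Lemma 3.2.** In an exact algebra, if $m/s$ and $n/t$ are defined, then
$$(mn)/st=(m/s)(n/t)=(mn)/ts.$$

*Proof.* Equation (F) extends to words by induction. Apply it to one factor and then to the other. ∎

## 4 Assertions and Specifications

**Assertion syntax.** Fix a set of *resources*. Parameters are part of a resource's name, so $l\mapsto d$ is one resource for each $l$ and $d$. An *assertion* $u,v,f$ is a finite multiset of resources or $\mathsf{false}$. We write $\star$ for multiset union and $\mathsf{emp}$ for the empty multiset, and set $u\star\mathsf{false}=\mathsf{false}$.

**Definition 4.1.** A *specification* $\Sigma$ consists of a set of resources, an initial assertion $I$, and a possibly infinite set of axioms of two kinds:

- entailments $u\vdash v$;
- triples $\{u\}\ c\ \{r.\,v_r\}$, with one assertion $v_r$ for each response $r$.

Every specification implicitly contains $\{\mathsf{false}\}\ c\ \{r.\,\mathsf{false}\}$ for every call $c$.

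We write $u\xrightarrow{t}v$ when the frame, consequence and sequencing rules derive postcondition $v$ for the word $t$ from $u$. Formally, an entailment gives steps $u\star f\xrightarrow{\varepsilon}v\star f$, a triple gives steps $u\star f\xrightarrow{(c,r)}v_r\star f$, and a derivation is a possibly empty sequence of steps. Derivations can be framed, and can be cut at any point of their word.

We say that $u$ *enables* $t$ if $u\xrightarrow{t}v$ for some $v$. Whether $u$ enables $(c,r)$ does not depend on $r$.

**Satisfaction relation.** An *interpretation* in a memory model assigns to each assertion $u$ a set $[\![u]\!]$ of memories, such that

$$[\![u\star v]\!]=[\![u]\!]\cdot[\![v]\!],\qquad 1\in[\![\mathsf{emp}]\!],\qquad[\![\mathsf{false}]\!]=\emptyset .$$

Members of $[\![\mathsf{emp}]\!]$ other than $1$ are ghost state that the axioms do not mention. The classical and affine readings of $\mathsf{emp}$ are both special cases.

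**Definition 4.2.** A model with initial memory $\mu_0$ *validates* $\Sigma$ if it has an interpretation such that:

- $\mu_0\in[\![I]\!]$;
- $[\![u]\!]\subseteq[\![v]\!]$ for each entailment;
- for each triple and response $r$, the set $[\![u]\!]/(c,r)$ is defined and contained in $[\![v_r]\!]$.

We call $\Sigma$ *realisable* for $W$ if some exact model, with some initial memory, implements $W$ and validates $\Sigma$.

**Example 4.3.** The specification $\Sigma_{\rm heap}$ has $I=\mathsf{emp}$, the entailments $l\mapsto d\star l\mapsto d'\vdash\mathsf{false}$, and the triples below. Responses other than the expected ones have postcondition $\mathsf{false}$.

$$\{\mathsf{emp}\}\ \mathtt{new}\ \{l.\ l\mapsto\mathsf{null}\}\qquad\{l\mapsto d\}\ \mathtt{free}(l)\ \{\mathsf{emp}\}$$
$$\{l\mapsto d\}\ \mathtt{lookup}(l)\ \{\text{returns }d.\ l\mapsto d\}\qquad\{l\mapsto d\}\ \mathtt{mutate}(l,d')\ \{l\mapsto d'\}$$

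**Lemma 4.4.** Let an exact model validate $\Sigma$.

(a) If $X\subseteq[\![u]\!]$ and $u\xrightarrow{t}v$, then $X/t$ is defined and contained in $[\![v]\!]$.

(b) If $X\subseteq[\![u\star v]\!]$, $u$ enables $e$ and $v$ enables $e'$, then $X/ee'=X/e'e$.

*Proof.* (a) Use induction on the derivation. Entailment steps are inclusions. For a triple step with $e=(c,r)$, (F) gives $[\![u\star f]\!]/e=([\![u]\!]/e)\cdot[\![f]\!]\subseteq[\![v_r\star f]\!]$.

(b) Write each $\mu\in X$ as $\mu_1\cdot\mu_2$ with $\mu_1\in[\![u]\!]$ and $\mu_2\in[\![v]\!]$. By (a) and Lem. 3.2, $\{\mu\}/ee'=\{\mu\}/e'e$. Now take the union over $\mu$. ∎

**Conditions on specifications.** The following conditions refer only to $\Sigma$ and $W$.

**Definition 4.5.**

- $\Sigma$ is *sound* for $W$ if $I\xrightarrow{t}u$ implies that $w_0/t$ is defined, and is $0$ when $u=\mathsf{false}$.
- $\Sigma$ *covers* $W$ if $I$ enables $te$ whenever $t$ is live and $w_0/te$ is defined.
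- $\Sigma$ *separates $e$ and $e'$ after $t$* if $I\xrightarrow{t}u\star v$ for some $u$ enabling $e$ and some $v$ enabling $e'$.
- A sound $\Sigma$ *commutes* in $W$ if $w_0/tee'=w_0/te'e$ whenever it separates $e$ and $e'$ after $t$.

Entailment steps can be moved into the derivation for $t$. So $e$ and $e'$ are separated after $t$ exactly when $I\xrightarrow{t}u\star v\star f$, where $u$ and $v$ are preconditions of triples for the two calls.

Along a live word of $W_{\rm reuse}$, the specification $\Sigma_{\rm heap}$ derives just the assertion that lists the current heap. It is therefore sound and covering.

Coverage can always be arranged. Let $\Sigma^+$ extend $\Sigma$ with a fresh resource $\langle w\rangle$ for each nonzero state of $W$, and put $\langle0\rangle=\mathsf{false}$. Its initial assertion is $\langle w_0\rangle$. Its new axioms are $\langle w_0\rangle\vdash I$ and $\{\langle w\rangle\}\ c\ \{r.\,\langle w/(c,r)\rangle\}$, for each call $c$ defined at $w$.

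**Lemma 4.6.** $\Sigma^+$ covers $W$. An exact model that implements $W$ validates $\Sigma^+$ if and only if it validates $\Sigma$.

*Proof.* Coverage is immediate, and an interpretation for $\Sigma^+$ restricts to one for $\Sigma$. Conversely, let $X_w$ be the union of the sets $\{\mu_0\}/t$ with $w_0/t=w$. Extend the given interpretation by
$$[\![u\star\langle w_1\rangle\star\dots\star\langle w_k\rangle]\!]=[\![u]\!]\cdot X_{w_1}\cdots X_{w_k}.$$
If $w/e$ is defined, then $X_w/e$ is defined and contained in $X_{w/e}$. Hence the new triples hold, by (F).

For the entailment we need $X_{w_0}\subseteq[\![I]\!]$, which holds when only the empty word leads to $w_0$. We ensure this by the following convention. In forming $\Sigma^+$ and the sets $X_w$, first give the automaton a fresh initial state that has the outgoing transitions of $w_0$ and no incoming ones, and let $\langle w_0\rangle$ and $X_{w_0}$ refer to this copy. Then $X_{w_0}=\{\mu_0\}$, and $\mu_0\in[\![\langle w_0\rangle]\!]\subseteq[\![\mathsf{emp}]\!]\cdot[\![I]\!]=[\![I]\!]$. ∎

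## 5 Realisability

**Theorem 5.1 (Realisability).** Let $\Sigma$ cover $W$. Then $\Sigma$ is realisable for $W$ if and only if it is sound for $W$ and commutes in $W$. The model can be chosen so that:

1. it is countable if there are countably many events and resources;
2. its initial memory is $1$ if $I=\mathsf{emp}$;
3. $[\![\mathsf{emp}]\!]=\{1\}$ if no right-hand side or postcondition of an axiom is $\mathsf{emp}$.

*Proof of necessity.* Let $I\xrightarrow{t}u$. By Lem. 4.4(a), $X=\{\mu_0\}/t$ is defined and contained in $[\![u]\!]$. Since the model implements $W$, this gives soundness. If $e$ and $e'$ are separated after $t$, then $X/ee'=X/e'e$ by Lem. 4.4(b). So $w_0/tee'$ and $w_0/te'e$ are equivalent, and hence equal. ∎

For sufficiency, assume from now on that $\Sigma$ is sound and commutes.

### 5.1 Typed Structures

During the construction, $z:u$ ("$z$ has type $u$") records that $z$ should eventually satisfy $u$. An element may have many types.

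A *typed monoid* is a commutative monoid in which every element has a type, $1:\mathsf{emp}$, and $a:u$ and $b:v$ imply $ab:u\star v$.

A *typed automaton* is an automaton with a typing such that:

- **(T1)** $0$ has every type, and only $0$ has type $\mathsf{false}$.
- **(T2)** If $z:u$ and $u\xrightarrow{t}v$, then $z/t$ is defined and $z/t:v$.
- **(T3)** If $z:u\star v$, $u$ enables $e$ and $v$ enables $e'$, then $z/ee'=z/e'e$.

A *$\Sigma$-algebra* is an exact algebra with one typing that makes it both a typed monoid and a typed automaton, and that satisfies:

- **(T4)** If $n/e$ is defined, then some type of $n$ enables $e$.

An element of type $u\star v$ need not yet be a product of elements of types $u$ and $v$.

**Lemma 5.2.** In a typed automaton, (T3) holds for words $s,t$ in place of $e,e'$.

*Proof.* First let $s=e$ and use induction on $t$. If $t=e't'$, choose $v\xrightarrow{e'}v'$ with $v'$ enabling $t'$. Then $z/e':u\star v'$, so $z/ee't'=z/e'et'=z/e't'e$.

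Now use induction on $s$. If $s=es'$, choose $u\xrightarrow{e}u'$ with $u'$ enabling $s'$. Then $z/e:u'\star v$, so $z/es't=z/ets'=z/tes'$. ∎

### 5.2 The Replay Construction

Let $A$ be a typed monoid, $Z$ a typed automaton, and $\mathrm{val}:A\to Z$ a function that preserves types. Suppose that some $a_0\in A$ has every type and satisfies $\mathrm{val}(aa_0)=0$ for all $a$.

A *record* is a pair $(a,t)$ such that $a:u$ and $u\xrightarrow{t}v$ for some $u,v$. Each such $v$ is a type of the record. Define

$$(a,s)(b,t)=(ab,st),\qquad\mathrm{ev}(a,t)=\mathrm{val}(a)/t .$$

If $u\xrightarrow{s}u'$ and $v\xrightarrow{t}v'$, then $u\star v\xrightarrow{s}u'\star v\xrightarrow{t}u'\star v'$. So records form a monoid, usually noncommutative, in which types multiply. By (T2), $\mathrm{ev}$ is total and preserves types.

For a record $p=(a,t)$, write $p^e=(a,te)$. This is a record exactly when some type of $p$ enables $e$. In that case, for every record $q$,

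$$q\,p^e=(qp)^e\qquad\text{and}\qquad\mathrm{ev}(q\,p^e)=\mathrm{ev}(qp)/e. \tag{1}$$

Let $p\approx p'$ if $\mathrm{ev}(qp)=\mathrm{ev}(qp')$ for all records $q$. Write $[p]$ for the class of $p$, and give a class all the types of its members.

**Lemma 5.3 (Replay).** The classes form a $\Sigma$-algebra with $[p][q]=[pq]$, with $0=[a_0,\varepsilon]$, and with $[p]/e=[p^e]$ whenever $p^e$ is a record. The map $\mathrm{ev}$ is well defined on classes and preserves $0$, types and defined actions.

*Proof. Commutativity.* Take records $p_i=(b_i,t_i)$ with $b_i:u_i$ and $u_i\xrightarrow{t_i}v_i$, for $i=1,\dots,4$. The state $z=\mathrm{val}(b_1b_2b_3b_4)/t_1$ has type $(v_1\star u_4\star u_2)\star u_3$. The first factor enables $t_2$ and the second enables $t_3$. By Lem. 5.2, $z/t_2t_3=z/t_3t_2$. Applying $t_4$ gives
$$\mathrm{ev}(p_1p_2p_3p_4)=\mathrm{ev}(p_1p_3p_2p_4).$$
Thus the value of a product does not depend on the order of its factors. It follows that $\approx$ is a congruence and that the quotient is commutative. The quotient is a typed monoid, since types of records multiply.

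*Zero.* A record $p$ belongs to $0$ exactly when $\mathrm{ev}(qp)=0$ for all $q$. Hence $0$ is absorbing.

*Actions.* If $p\approx p'$ and both $p^e$ and $p'^e$ are records, then $p^e\approx p'^e$ by (1). So the action is well defined. We leave it undefined on a class with no type enabling $e$. This gives (T4), and makes definedness depend only on the call. The class $0$ has type $\mathsf{false}$, which enables every event, and $0/e=0$ by (1). The first equation in (1) gives (F).

*Typing.* The class $0$ has every type. If $p:\mathsf{false}$, then $\mathrm{ev}(qp):\mathsf{false}$ for all $q$, so $[p]=0$. This is (T1).

For (T2), choose a representative of the given type and extend its derivation.

For (T3), choose a representative $p:u\star v$, and let $q$ be any record, of type $f$. Then $\mathrm{ev}(qp):(f\star u)\star v$, so $\mathrm{ev}(qp)/ee'=\mathrm{ev}(qp)/e'e$. By (1), $[p]/ee'=[p]/e'e$.

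The claims about $\mathrm{ev}$ follow by taking $q=(1,\varepsilon)$. ∎

We use this construction twice: to obtain a first algebra, and to add a split.

### 5.3 The First Algebra

**Lemma 5.4.** There is a $\Sigma$-algebra with an element $n_0:I$ equivalent to $w_0$. If $I=\mathsf{emp}$, we can take $n_0=1$.

*Proof.* Let $Z=W$. Declare $w:u$ if $w=0$, or if $w=w_0/t$ and $I\xrightarrow{t}u$ for some $t$. Soundness gives (T1) and (T2), and commutation gives (T3).

Let $A=\{1,g,0\}$, with $g^2=0$ and $0$ absorbing. Put $1:\mathsf{emp}$ and $g:I$, and give $0$ every type. Set $\mathrm{val}(g)=w_0$ and $\mathrm{val}(1)=\mathrm{val}(0)=0$. Apply Lem. 5.3 with $a_0=0$.

Take $(a,b)=(1,g)$ if $I=\mathsf{emp}$, and $(a,b)=(g,1)$ otherwise. Then $a:I$ and $ab=g$. Put $n_0=[a,\varepsilon]$. To prove equivalence, it suffices to examine live words $t$ and their extensions by one event.

- By coverage, $I$ enables $t$, so $n_0/t=[a,t]$. This is nonzero, because $\mathrm{ev}([b,\varepsilon][a,t])=w_0/t\neq0$.
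- If $w_0/te=0$, coverage gives $n_0/te=[a,te]$. For every record $(a',s)$, we have $\mathrm{val}(aa')\in\{w_0,0\}$, so $\mathrm{ev}((a,te)(a',s))=0$. Thus $n_0/te=0$.
- If $w_0/te$ is undefined, so is $n_0/te$. Otherwise $([b,\varepsilon][a,t])/e$ would be defined by (F), and applying $\mathrm{ev}$ would make $w_0/te$ defined. ∎

### 5.4 Adding Splits

An *embedding* of $\Sigma$-algebras is an injective monoid homomorphism that preserves $0$ and defined actions, and that preserves and reflects types. By (T2) and (T4), it also reflects definedness of actions. Hence every element is equivalent to its image.

**Lemma 5.5 (Splitting).** Let $N$ be a $\Sigma$-algebra and let $n:u\star v$. Then $N$ embeds in a $\Sigma$-algebra in which $n=xy$ for some $x:u$ and $y:v$.

*Proof.* Let $A=N\times\mathbb Z$. The pair $(m,k)$ stands for $mx^k$ if $k\ge0$, and for $my^{-k}$ if $k<0$. We allow all integers because $n$ may be composable with itself. Define

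$$(m,k)(m',k')=(mm'n^{j},\ k+k'),\qquad j=\tfrac12\bigl(|k|+|k'|-|k+k'|\bigr).$$

Here $j$ counts the newly matched pairs of halves. The product is commutative with unit $(1,0)$. It is associative, because both bracketings of a triple product give $n$ the exponent $\frac12(|k|+|k'|+|k''|-|k+k'+k''|)$.

Let $\tau(k)$ be the separating conjunction of $k$ copies of $u$ if $k\ge0$, and of $-k$ copies of $v$ otherwise. Give $(m,k)$ the types $f\star\tau(k)$ with $m:f$. We have $n:u\star v$ and
$$\tau(k)\star\tau(k')=(u\star v)^{j}\star\tau(k+k').$$
Therefore $A$ is a typed monoid.

Let $Z=N$, with $\mathrm{val}(m,0)=m$ and $\mathrm{val}(m,k)=0$ for $k\neq0$. This map preserves types. Apply Lem. 5.3 with $a_0=(0,0)$, and define $\varphi(m)=[(m,0),\varepsilon]$.

The map $\varphi$ preserves $1$, $0$, products and types. Since $\mathrm{ev}(\varphi(m))=m$, it is injective and reflects types.

To see that $\varphi$ preserves actions, let $m/e$ be defined. By (T4), $\varphi(m)/e=[(m,0),e]$. Multiply $((m,0),e)$ and $((m/e,0),\varepsilon)$ on the right by any record $((m',k),s)$. If $k\ne0$, both products evaluate to $0$. If $k=0$, they evaluate to $(mm')/es$ and $((m/e)m')/s$, which agree by (F). Thus $\varphi(m)/e=\varphi(m/e)$.

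Finally, $x=[(1,1),\varepsilon]$ has type $u$, $y=[(1,-1),\varepsilon]$ has type $v$, and $xy=\varphi(n)$. ∎

*Proof of sufficiency in Thm. 5.1.* The union of a chain of $\Sigma$-algebras along embeddings is a $\Sigma$-algebra into which each member embeds. This is because each instance of an axiom concerns finitely many elements.

Given a $\Sigma$-algebra, well-order its triples $(n,u,v)$ with $n:u\star v$. Apply Lem. 5.5 to each in turn, taking unions at limit stages. Starting from the algebra of Lem. 5.4, repeat this whole process $\omega$ times, and let $N$ be the union. Every element of $N$ of type $u\star v$ is now a product of elements of types $u$ and $v$.

The element $n_0$ is still equivalent to $w_0$. In particular $n_0\ne0$, so $1\ne0$. By Lem. 3.1(b), $N\setminus\{0\}$ is an exact model that implements $W$ from $n_0$.

Put $[\![u]\!]=\{n\neq0\mid n:u\}$. Types multiply and all splits exist, so $[\![u\star v]\!]=[\![u]\!]\cdot[\![v]\!]$. We have $1\in[\![\mathsf{emp}]\!]$ and $n_0\in[\![I]\!]$. Property (T1) gives $[\![\mathsf{false}]\!]=\emptyset$, and (T2) validates the axioms.

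For claim 1, each stage is countable and there are countably many stages. Claim 2 comes from Lem. 5.4. For claim 3, shrink $[\![\mathsf{emp}]\!]$ to $\{1\}$. This remains an interpretation, and the axioms remain valid because only their left-hand sides shrink. The initial assertion still holds, by claim 2. ∎

## 6 Consequences for Memory-model Design

### 6.1 Repairing an OX Model

Let $M$ satisfy (OX) and implement $W$ from $\mu_0$. Assume that each memory has at most one successor for each event.

The specification $\Sigma_M$ asks for all the structure of $M$. It has a resource $\bar m$ for each memory $m$, and initial assertion $\overline{\mu_0}$. Its axioms are:

- $\mathsf{emp}\dashv\vdash\bar1$;
- $\bar m\star\overline{m'}\dashv\vdash\overline{m\cdot m'}$ if $m\cdot m'$ is defined, and $\bar m\star\overline{m'}\vdash\mathsf{false}$ otherwise;
- $\{\bar m\}\ c\ \{r.\,v_r\}$ for $m$ safe for $c$, where $v_r$ names the $(c,r)$-successor of $m$, or is $\mathsf{false}$ if there is none.

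Realising $\Sigma_M$ means replacing each memory by a set of instrumented memories, keeping every split, every footprint and the whole-program behaviour.

**Corollary 6.1.** Under these assumptions, $\Sigma_M$ is realisable for $W$ if and only if $w_0/tee'=w_0/te'e$ whenever $\{\mu_0\}/t=\{m\cdot m'\}$, with $m$ safe for $e$ and $m'$ safe for $e'$.

*Proof.* We claim that $\overline{\mu_0}\xrightarrow{t}u$ implies that $\{\mu_0\}/t$ is defined and, if it equals $\{\mu\}$, that $u$ lists memories with product $\mu$. Entailment steps preserve this by the PCM laws. Triple steps preserve it by (OX) and uniqueness of successors.

Conversely, if $\{\mu_0\}/t=\{\mu\}$, then $\bar\mu$ and all its factorisations are derivable along $t$. So $\Sigma_M$ is sound and covering, and after live words it separates exactly the stated pairs. After dead words, commutation is trivial. Apply Thm. 5.1. ∎

### 6.2 One Model for All Specifications

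Different ownership disciplines are usually given different models. This may help performance, but it is never needed to validate the axioms.

**Theorem 6.2 (Common model).** Let $(\Sigma_j)_{j\in J}$ be a nonempty family of specifications, each realisable for $W$. Then one exact model, with one initial memory, implements $W$ and validates every $\Sigma_j$.

Countable specifications form a set up to renaming. So one exact model of $W$ validates all those that are realisable.

*Proof.* By Lem. 4.6, assume that each $\Sigma_j$ covers $W$. Rename their resources apart. Let $\Sigma$ be their union, with a fresh initial resource $I$ and the entailments $I\vdash I_j$. It covers $W$, and any model of it validates every $\Sigma_j$. We show that it is sound and commutes.

Call a word *free* if $\mathsf{emp}$ enables it in some $\Sigma_j$. If $s$ is free, then in the exact model of that $\Sigma_j$ we have $X/s=X\cdot(\{1\}/s)$ for all $X$. This model implements $W$. Hence, by Lem. 3.2, every state $w$ of $W$ satisfies:

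$$w/s\text{ is defined, and }w/st=w/ts\text{ whenever }w/t\text{ is defined.}\tag{2}$$

Now let $t$ be an interleaving of free words $s_1,\dots,s_k$ and a word $t'$ such that $w_0/t'$ is defined. Then $w_0/t$ is defined and

$$w_0/t=w_0/t's_1\cdots s_k.\tag{3}$$

We prove this by induction on $t$, noting that prefixes of free words are free. If the last event of $t$ comes from $t'$, move it past the free words using (2). If it comes from $s_i$, use (2) to move the preceding part of $s_i$ to the end, append the event, and move $s_i$ back.

Consider a derivation $I\xrightarrow{t}u$ in which $\mathsf{false}$ does not occur before the end. Since $I$ occurs in no other axiom, we may assume that the derivation starts with some $I\vdash I_i$. Each later step uses the axioms and resources of one component. So $t$ interleaves a word $t_i$ enabled by $I_i$ in $\Sigma_i$ with words $t_j$, for $j\neq i$, enabled by $\mathsf{emp}$ in $\Sigma_j$. By (3), $w_0/t$ is defined.

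If $u=\mathsf{false}$, then either $w_0/t_i=0$, or $\{1\}/t_j=\emptyset$ in the model of some $\Sigma_j$ with $j\ne i$. In the second case, $t_j$ sends every state to $0$. Either way $t$ is dead by (3), as are all its extensions. So $\Sigma$ is sound.

Finally, let $e$ and $e'$ be separated after a live word $t$, by triples from $\Sigma_j$ and $\Sigma_k$. We compare $tee'$ and $te'e$ using (3).

- If $j\ne k$, the two words have the same components.
- If $j=k=i$, then $w_0/t_iee'=w_0/t_ie'e$, because $\Sigma_i$ commutes.
- If $j=k\ne i$, Lem. 4.4 gives $\{1\}/t_jee'=\{1\}/t_je'e$ in the model of $\Sigma_j$. These two free words therefore act alike on every state.

Thus $\Sigma$ commutes, and Thm. 5.1 applies. ∎

### 6.3 The Best Exact Under-approximation

A bug-finder may drop executions. A *restriction* of $W$ is given by a nonempty prefix-closed set $L$ of live words. Its live words are those of $L$, and after each of them the same calls miss as in $W$.

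**Theorem 6.3.** Let $\Sigma$ be sound for $W$ and cover $W$. Among the restrictions of $W$ for which $\Sigma$ is realisable, there is a greatest.

*Proof.* Soundness and coverage pass to every restriction. By Thm. 5.1, $\Sigma$ is therefore realisable for $L$ exactly when the following holds for all $e,e'$ separated after $t$, and all words $s$:

> $tee's\in L$ if and only if $te'es\in L$, and in that case the same calls miss after these two words in $W$.

This condition holds for $L=\{\varepsilon\}$ and is preserved by unions. Take the union of all $L$ that satisfy it. ∎

### 6.4 Finite Semantics

**Corollary 6.4.** If $W$, $\Sigma$ and the set of events are finite and given explicitly, then realisability is decidable in exponential space.

*Proof.* Replace $\Sigma$ by the finite specification $\Sigma^+$. Build a Petri net with a place for each resource, a place $\mathsf{false}$, and control places for the states of $W$ and for $\mathit{miss}$. Initially, mark the initial assertion and $w_0$.

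Each entailment becomes a transition. Each triple, response $r$ and state $w\ne0$ give a transition that consumes $u$ and $w$, and produces $v_r$ and $w/(c,r)$. If the latter is undefined, the transition marks $\mathit{miss}$ instead.

Soundness fails exactly when the net can mark $\mathit{miss}$, or mark $\mathsf{false}$ together with a nonzero state. Given soundness, commutation fails exactly when the net can cover a state $w$ together with $u\star v$, where $u$ and $v$ are preconditions for events with $w/ee'\ne w/e'e$. These are coverability questions, which are decidable in exponential space [12]. ∎

For fixed footprints, a classical theorem gives a finite model. We use it in the following form.

**Zielonka's theorem [11].** Let each letter $e$ of a finite alphabet have a nonempty footprint $F(e)$ in a finite set $P$. Let $L$ be a regular language closed under swapping adjacent letters with disjoint footprints. Then one can compute finite sets $S_p$, for $p\in P$, and a complete deterministic automaton on $\prod_pS_p$ that accepts $L$, in which each letter $e$ reads and changes only the coordinates in $F(e)$.

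**Theorem 6.5.** Let $W$ have finitely many states and events, and never miss. Give each call $c$ a nonempty footprint $F(c)$ in a finite nonempty set $P$ of cells. Suppose that events with disjoint footprints commute at every state. Then one can compute a finite exact model of $W$ in which:

- memories are partial maps on $P$;
- composition, where defined, is disjoint union;
- $\mu$ is safe for $c$ exactly when $F(c)\subseteq\mathrm{dom}(\mu)$.

*Proof.* Apply Zielonka's theorem to the live words. Call a total tuple *dead* if no accepting tuple is reachable from it. Take all partial maps that send each $p$ in their domain into $S_p$, add $0$, and identify the dead tuples with $0$.

Multiply by disjoint union, with result $0$ on overlapping domains. This is associative, since a total tuple is disjoint only from the empty map. Let $(c,r)$ act by its local transition on the maps whose domain contains $F(c)$. Actions preserve domains and send dead tuples to dead tuples, so (F) holds.

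Live words are prefix-closed. Hence a word leads from the initial tuple to a tuple that is not dead exactly when the word is live. Apply Lem. 3.1(b). ∎

## 7 Memory-model Instances

### 7.1 Linear Memory and Address Reuse

Either frame property alone is compatible with $W_{\rm reuse}$ and $\Sigma_{\rm heap}$. For (OX), take the classical heap. For (UX), follow [4] by marking freed cells and letting $\mathtt{new}$ choose any absent or marked address. Let accesses to marked cells miss, and let $[\![\mathsf{emp}]\!]$ consist of the heaps that contain only marks. The two properties cannot be had together.

**Theorem 7.1.**

(a) In an exact model that validates $\Sigma_{\rm heap}$, no live word allocates the same address twice. In particular, $\Sigma_{\rm heap}$ is not realisable for $W_{\rm reuse}$.

(b) The greatest restriction of $W_{\rm reuse}$ for which $\Sigma_{\rm heap}$ is realisable consists of the live words that allocate no address twice.

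*Proof.* (a) Let $e=(\mathtt{new},l)$ and $K=\{1\}/e$. Then $K\subseteq[\![l\mapsto\mathsf{null}]\!]$, so $K\cdot K=\emptyset$. Also $X/e=X\cdot K$ for every $X$. If $X/ete$ is defined, then (F) gives
$$X/ete=((X\cdot K)/t)\cdot K=(X\cdot K\cdot K)/t=\emptyset .$$

(b) By (a) and Thm. 5.1, it suffices to check commutation for this restriction. Its states are heaps paired with the set of addresses allocated so far. Separated events on different addresses commute.

Suppose that two separated events concern the same address. The derived assertion owns that cell at most once, so one event is an allocation. If both are, the events are equal. Otherwise the address is already allocated, and both orders lead to $0$. ∎

The running example of [1] never reuses an address. Part (a) shows that this choice is forced. An exact model of the standard axioms cannot exhibit a bug that depends on reuse, and the theorem rules out every attempt to fix this with ghost state.

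### 7.2 Reuse with Shared Allocation

The free-set model of Raza and Gardner [7] supports reuse by making both allocation and deallocation own the free set. Thm. 5.1 shows that this exclusivity can be relaxed.

Add resources $\mathsf A_q$ and $\mathsf F_q$ for rational $q\in(0,1]$, and take $I=\mathsf A_1$. For $q+q'\le1$, add

$$\mathsf A_{q+q'}\dashv\vdash\mathsf A_q\star\mathsf A_{q'},\qquad\mathsf F_{q+q'}\dashv\vdash\mathsf F_q\star\mathsf F_{q'},\qquad\mathsf A_1\dashv\vdash\mathsf F_1 .$$

Replace the allocation and deallocation triples of $\Sigma_{\rm heap}$ by

$$\{\mathsf A_q\}\ \mathtt{new}\ \{l.\ \mathsf A_q\star l\mapsto\mathsf{null}\},\qquad\{\mathsf F_q\star l\mapsto d\}\ \mathtt{free}(l)\ \{\mathsf F_q\}.$$

**Proposition 7.2.** This specification is realisable for $W_{\rm reuse}$, with $[\![\mathsf{emp}]\!]=\{1\}$. No specification realisable for $W_{\rm reuse}$ separates an allocation from a deallocation after a live word.

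*Proof.* After a live word, every derivable assertion lists the current heap, together with permissions of a single kind whose fractions sum to $1$. This gives soundness. The permissions can always be merged and converted, which gives coverage.

By the same invariant, $\mathtt{new}$ and $\mathtt{free}$ are never separated after a live word. Two allocations commute. An allocation commutes with a lookup or mutation, since these preserve the domain. All other separated pairs act on distinct cells. Apply Thm. 5.1.

For the second claim, suppose that a realisable specification separates $\mathtt{new}$ and $\mathtt{free}(l)$ after a live word. By soundness, $l$ is allocated. Freeing $l$ and then allocating it is live, while the reverse order is dead. This contradicts necessity in Thm. 5.1, whose proof did not use coverage. ∎

### 7.3 Objects with Ordered Keys

The object model of [1] tracks absent fields individually and has no enumeration action. Suppose that a semantics adds an action listing an object's keys in creation order, as Python does for dictionaries and JavaScript does for non-index string keys. Creating two distinct absent fields in opposite orders then leads to inequivalent states.

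By Thm. 5.1, no exact model of this semantics validates a specification that separates those two creations after a live word. Faithful ordered enumeration therefore requires a change to the footprint of field creation.

### 7.4 CHERI-style Tags

Consider a granule of finitely many bytes with one validity tag. A byte load reads one byte. A byte store writes one byte and clears the tag. Capability loads and stores access all the bytes and the tag.

Give byte operations one-byte footprints, and give capability operations the whole granule. Byte operations at different offsets commute, even though all stores write the same tag. Thm. 6.5 therefore computes a finite exact model with per-byte ownership and no separate tag resource. The tag fragments designed in [1] are one representation of this kind. That some such representation exists follows from the commutation check alone.

## 8 Related Work

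**Compositional symbolic execution.** Our memory models and frame properties are those of Lööw et al. [1]. They show that OX and UX soundness lift to the engine independently. As §7.1 shows, the two frame requirements nevertheless interact when one asks whether a model exists. Ayoun et al. [2] build sound models from combinators, including their symbolic parts. Their constructions are executable, whereas ours decide what any construction could achieve at the concrete level.

**Local reasoning and allocation.** Calcagno, O'Hearn and Yang [6], and Raza and Gardner [7], construct best local actions over a given separation algebra. We prescribe the behaviour and construct the algebra. Raza and Gardner [7] and Costanzo and Shao [8] study models with stronger forms of locality. Negative cells for UX framing appear in [4, 5]. Outcome Separation Logic [9] and Hyper Separation Logic [10] handle allocation through their definitions of triple validity. These works repair particular models or logics, while Thm. 7.1 ranges over all exact PCM models. It says nothing against logics with other frame conditions.

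**Ghost state.** Views [15] and Iris [16] let a verifier choose ghost PCMs, and Sergey, Nanevski and Banerjee [17] use histories as such a PCM. These approaches are over-approximate and do not require (UX).

**Commutativity and locality.** That disjoint commands commute is folklore, and the necessity half of Thm. 5.1 is an instance of it. Converses are known in other settings: Zielonka's theorem for a fixed finite set of processes [11], the scalable commutativity rule for a given commuting region of a history [13], and the derivation of local agents from commuting transformations [14]. Thm. 6.5 is a direct application of the first. Thm. 5.1 has no fixed processes and allows unbounded, overlapping and state-dependent ways of splitting.

Our proof borrows three standard ideas. Specifications are read as Petri nets over commutative monoids [18]. The equivalence on records is a syntactic congruence. The monoid in Lem. 5.5 imitates the graded ring $R[x,y]/(xy-n)$, whose degree-zero part is $R$.

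## 9 Conclusion

For sequential semantics and sound, covering specifications of the kind defined in §4, an exact memory model exists precisely when separated actions commute. A designer can check this on the whole-program semantics before choosing any ghost state. If the check fails, the axioms or the semantics must change.

Two questions remain open. We do not know whether every realisable finite specification of a finite semantics has a finite model. We also do not know which infinite semantics have exact models with finitely branching symbolic representations over a decidable theory.
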